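# Computational lower bounds for assessing solution quality in integer recourse models using sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality gap of a convex approximation of an integer recourse model can be bounded by a total variation error bound or by solving sampled problems. The second bound can be far smaller. We study whether this advantage survives when computation is limited.

Our example is an integer newsvendor problem with $d$ pooled locations, totally unimodular recourse, and independent normal demands of variance $\sigma^2\ge\log d$. Up to an error exponentially small in $\sigma^2$, its objective is a convex function of one variable, and the shifted LP-relaxation solves it. Yet if learning with errors is hard and $\sigma$ is polynomially bounded, every polynomial-time bound that is correct on all samples reports an expected gap of at least $d^{1/2-\varepsilon}/\sigma$, at every polynomial sample size. A corresponding statement holds for distribution-free confidence intervals. With sufficiently many pools and $m$ rows in total, this barrier matches the total variation bound up to a factor $m^{\varepsilon}$. Conversely, for totally unimodular complete recourse with a continuous first stage and independent right-hand sides, linear programming and sorting attain that bound up to sampling error.

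If one entry of the recourse matrix is changed to 2 and learning parity with noise is hard, the barrier no longer decreases with $\sigma$. Finally, without any hardness assumption, we prove an exponential lower bound for a class of branch-and-cut methods, including dual decomposition, on large samples.

## 1 Introduction

The subject of this paper is the two-stage integer recourse model
$$\eta^*:=\min_{x\in X}G(x),\qquad G(x):=\mathbb E_\omega[g(x,\omega)],\tag{1}$$
where $X$ is a nonempty polytope, $\omega$ is a random vector in $\mathbb R^m$, and
$$g(x,\omega):=cx+\min_y\{qy: Wy\ge\omega-Tx,\ y\in\mathbb Z_+^{n_2}\}.\tag{2}$$
Since $G$ need not be convex, one often solves a convex approximation instead. The quality of its solution $\hat x$ is measured by the optimality gap $\theta(\hat x)$, where $\theta(x):=G(x)-\eta^*$.

For totally unimodular (TU) matrices $W$, the gap has an a priori bound in terms of the total variations of the densities of $\omega$ [24]. For normal components with standard deviation $\sigma$ and bounded dual prices, this bound has order $m/\sigma$. Romeijnders [21, Chapter 5], in work published with Morton and Van der Vlerk [22], compares it with a posteriori bounds obtained by sampling. The sampled bounds are often much smaller, but they are expensive. In the fleet allocation experiments of [21], the approximation with 250 scenarios takes about a second, while the integer problem with 50 scenarios often remains unsolved after five minutes.

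One might attribute this expense to the non-convexity of (1), and hope that it disappears when $G$ is nearly convex and the sample is large. We show that sampling can itself create the difficulty. Our model has $p$ independent pools of $d$ newsvendors, so that $m=pd$, and normal demands with $\sigma^2\ge\log d$. Its recourse is TU, its second stage has a closed form, and $\theta(\hat x)=O(pe^{-8\sigma^2})$. Polynomially many scenarios contain enough information to confirm this to any inverse polynomial accuracy. We prove four results on extracting that information.

1. **A barrier for efficient procedures (Theorem 3(i)).** Assume that learning with errors is hard and that the parameters and sample size are polynomial in $d$. For every $\varepsilon>0$, a polynomial-time procedure that is correct on all samples, or valid for all distributions, cannot reliably report a gap below $pd^{1/2-\varepsilon}/\sigma$. For suitable $p$ this is at least $m^{1-\varepsilon}/\sigma$.

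2. **A nearly matching procedure (Theorem 2).** For TU models with complete and sufficiently expensive recourse and independent right-hand sides, a polynomial-time procedure recovers the total variation bound, up to sampling error, without knowing the densities.

3. **The role of total unimodularity (Theorem 3(ii)).** Take one pool and change one entry of $W$ from 1 to 2. If learning parity with noise is hard, the barrier in item 1 becomes a positive constant, although the true gap is $O(1/(\sigma\sqrt d))$.

4. **An unconditional bound (Theorem 4).** For one TU pool and large samples, branch-and-cut needs $e^{\Omega(d)}$ leaves to halve the gap left by the procedure in item 2. The method may branch and cut arbitrarily on all variables except the one cost-bearing recourse variable of each scenario. It may also use every cut that is valid on the current first-stage box and contains at most $d/288$ of those variables.

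Under the assumption in item 1, the total variation bound is therefore, up to a factor $m^\varepsilon$, the best guarantee that such procedures can give for TU models with normal right-hand sides.

Section 2 reviews earlier work and defines the procedures considered. Section 3 gives the efficient procedure. Section 4 analyzes the pooled newsvendor problem and proves the lower bounds, and Section 5 concludes.

## 2 Literature review

### 2.1 Convex approximations and their error bounds

In this subsection and in Section 3 we assume:

- **(A1)** $W$ is TU.
- **(A2)** $\Lambda:=\{\lambda\in\mathbb R^m_+:\lambda W\le q\}$ is nonempty and bounded.
- **(A3)** $\omega$ has a finite mean.

Then $g(x,\omega)=cx+\max_{\lambda\in\Lambda}\lambda\lceil\omega-Tx\rceil$. With $\mathbf 1$ the all-one vector, the *shifted LP-relaxation* is
$$\hat g(x,\omega):=cx+\max_{\lambda\in\Lambda}\lambda(\omega+\tfrac12\mathbf 1-Tx).$$
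We denote its expectation by $\hat G$, its optimal value by $\hat\eta$, and an optimal solution by $\hat x$. Its error is governed by the sawtooth function
$$\hat\varphi_z(t):=\lceil t-z\rceil+z-t-\tfrac12,$$
which has period one and mean zero in each of $t$ and $z$.

Write $|\Delta|f$ for the total variation of $f$, and let $\lambda_i^*:=\max_{\lambda\in\Lambda}\lambda_i$. Define $h(t):=t/8$ for $t\le4$ and $h(t):=1-2/t$ for $t\ge4$.

**Theorem 1** ([24]; see [21, Theorem 5.1, Proposition 5.1 and (5.13)]). *Assume (A1)–(A3), and let the components of $\omega$ be independent with densities $f_i$ of bounded variation. Put $\mathcal E:=\sum_i\lambda_i^*h(|\Delta|f_i)$.*

*(i) For every monotone $\lambda:\mathbb R\to[0,\lambda_i^*]$ and every $z$, we have $|\mathbb E[\lambda(\omega_i)\hat\varphi_z(\omega_i)]|\le\frac12\lambda_i^*h(|\Delta|f_i)$.*

*(ii) $\|G-\hat G\|_\infty\le\mathcal E/2$, and hence $\theta(\hat x)\le\mathcal E$.*

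For bounds beyond the TU case, see [23] and the recent work [17]. All of these use knowledge of the density.

### 2.2 Assessing solution quality using sampling

Given scenarios $\omega^1,\dots,\omega^n$, i.i.d. unless stated otherwise, let
$$G_n(x):=\frac1n\sum_{j=1}^ng(x,\omega^j),\qquad\theta_n(x):=G_n(x)-\min_{x'\in X}G_n(x').$$
The multiple replications procedure (MRP) of [18] rests on the inequality $\mathbb E[\theta_n(x)]\ge\theta(x)$; see also [3]. If the sampled problem is not solved to optimality, a lower bound must replace its optimal value to preserve this inequality.

**Definition 1.** A *procedure* is a randomized algorithm that receives the model data, a candidate $x\in X$ and $n$ scenarios, and returns a number $U\ge0$. It is

- *efficient* if it runs in polynomial time;
- *certifying* if $U\ge\theta_n(x)$ for every list of scenarios;
- *valid at level $1-\gamma$* if $\mathbb P\{U\ge\theta(x)\}\ge1-\gamma$ under every distribution of $\omega$ with finite variance.

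Any mixed-integer solver that is stopped early and reports a correct dual bound gives a certifying procedure. Such a procedure may be tailored to the true distribution. If $|g(x,\omega)-g(x',\omega)|\le M$ on $X$, Hoeffding's inequality shows that adding $M\sqrt{2\log(1/\gamma)/n}$ turns a certifying procedure into a valid one.

We use three standard facts [25, Chapter 26]. First, with independent random signs $\epsilon_j$, a bounded class of functions $F$ satisfies
$$\mathbb E\sup_F\Big(\frac1n\sum_jF(\omega^j)-\mathbb EF\Big)\le2\,\mathbb E\sup_F\frac1n\sum_j\epsilon_jF(\omega^j).\tag{3}$$
Second, if the vectors $(F(\omega^j))_j$ always lie in the convex hull of $N$ points of $[-M,M]^n$, the right-hand side is at most $2M\sqrt{2\log N/n}$ (Massart's lemma). Third, applying an $L$-Lipschitz map to each coordinate increases the right-hand side by a factor at most $L$ (the contraction lemma).

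### 2.3 Computational complexity

The hardness results for stochastic programs in [14, 16] concern worst-case instances, and sample complexity results such as [8] do not restrict computation. On the positive side, Dey, Molinaro and Xu [12] prove a quasi-polynomial bound on branch-and-price trees for random two-stage binary packing programs with a fixed number of rows per scenario. In our setting the model is given, the number of rows grows, and only the sample is random.

A function of $\ell$ is *negligible* if it is $O(\ell^{-a})$ for every $a$. Two sequences of distributions are *indistinguishable* if the acceptance probabilities of every family of polynomial-size circuits differ negligibly between them. We use two standard assumptions. In both, the secret $s$ is drawn once, uniformly, and the vectors $u$ are independent and uniform.

- **(LWE)** Let $K=K(\ell)\ge\ell^2$ be any polynomially bounded sequence of primes. Let $\xi$ be a centered normal variable with standard deviation $K/(\ell\sqrt{2\pi})$, rounded to the nearest integer. Then polynomially many pairs $(u,us+\xi)\in\mathbb Z_K^\ell\times\mathbb Z_K$ are indistinguishable from uniform pairs.
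- **(LPN$_\beta$)** The same holds for $K=2$ when $\xi$ is Bernoulli with fixed mean $\beta\in(0,\frac12)$.

By Regev's reduction [20], a failure of learning with errors (LWE) would give polynomial-size quantum circuits approximating worst-case lattice problems within a factor $\tilde O(\ell^2)$, for infinitely many dimensions $\ell$. For learning parity with noise (LPN), see [5]. Del Pia [10] recently applied LWE to a different integer programming problem.

Several ideas in our proofs come from earlier work.

- Showing that certification is hard by planting an undetectable good solution is a known strategy; see [2].
- Hidden periodic structure in normal data underlies continuous LWE [6] and the hardness of ReLU regression [13]. There the data are coefficients of the unknown vector. In (2) all coefficients are deterministic, and we encode the hidden equations in rounding errors instead.
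- The low-rank construction in Lemma 4 follows [15].
- Averaging integer points within a leaf is the basis of the branching lower bounds in [9, 11].

## 3 An efficient procedure for totally unimodular models

The following procedure bounds the gap of a candidate $x\in X$.

**Step 1.** Solve the linear program $\hat\eta_n:=\min_{x'\in X}\frac1n\sum_j\hat g(x',\omega^j)$ and its dual. This gives a solution $\hat x_n$ and maximizers $\lambda^j\in\Lambda$ in $\hat g(\hat x_n,\omega^j)$ such that
$$cx'+\frac1n\sum_j\lambda^j(\omega^j+\tfrac12\mathbf 1-Tx')\ge\hat\eta_n\quad\text{for all }x'\in X.\tag{4}$$

**Step 2.** For each row $i$, compute $\mu_i:=\min_z\frac1n\sum_j\lambda_i^j\hat\varphi_z(\omega_i^j)$.

**Step 3.** Return $U:=G_n(x)-\hat\eta_n-\sum_i\mu_i$.

The function in Step 2 is periodic, right-continuous and nondecreasing between its jumps. Its minimum is thus attained at some $z=\omega_i^j$, and can be found by sorting fractional parts.

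**Theorem 2.** *Under (A1)–(A3), this procedure is efficient and certifying. Suppose also that the components of $\omega$ are independent with densities of bounded variation. Let $R_i$ be the width of $TX$ in coordinate $i$. Then, for $n\ge2$ and an absolute constant $C$,*
$$\mathbb E[U]\le\theta(x)+\mathcal E+\frac C{\sqrt n}\sum_i\lambda_i^*\big(R_i+m\sqrt{\log n}\big).$$
*For $x=\hat x$, the term $\theta(x)$ can be omitted.*

*Proof.* By (A1), $G_n(x)$ can be evaluated by linear programming, so the procedure is efficient. For $x'\in X$,
$$g(x',\omega^j)\ge cx'+\lambda^j(\omega^j+\tfrac12\mathbf 1-Tx')+\sum_i\lambda_i^j\hat\varphi_{(Tx')_i}(\omega_i^j).$$
Averaging and using (4) gives $G_n(x')\ge\hat\eta_n+\sum_i\mu_i$. Hence the procedure is certifying.

Let $\lambda(s)$ be the lexicographically largest maximizer of $\lambda s$ over $\Lambda$. By (A1), the edges of $\Lambda$ have directions in $\mathcal A:=\{0,\pm1\}^m\setminus\{0\}$. Thus $\lambda(s)$ is determined by the signs of $as$, $a\in\mathcal A$, and it is the only maximizer if none of these numbers vanishes.

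We first bound $\hat\eta_n$. Let $\bar\lambda$ be the sample mean of $\lambda(\omega^j+\frac12\mathbf 1-T\hat x)$. Since $\omega$ has a density, $\hat G$ has gradient $c-\mathbb E[\bar\lambda]T$ at $\hat x$. The subgradient inequality and the optimality of $\hat x$ give
$$\hat\eta_n\ge\frac1n\sum_j\hat g(\hat x,\omega^j)-\sum_iR_i|\bar\lambda_i-\mathbb E\bar\lambda_i|.$$
Therefore $\mathbb E\hat\eta_n\ge\hat\eta-\sum_i\lambda_i^*R_i/\sqrt n$.

Next we bound $\mu_i$. Almost surely, for every $\zeta\in\mathbb R^m$, at most $m$ scenarios satisfy $a(\omega^j-\zeta)=0$ for some $a\in\mathcal A$. Indeed, eliminating $\zeta$ from $m+1$ such equations gives one of finitely many nontrivial linear relations among the scenarios. With $\zeta=T\hat x_n-\frac12\mathbf 1$, replacing each $\lambda^j$ by $\lambda(\omega^j-\zeta)$ thus changes $\mu_i$ by at most $m\lambda_i^*/n$.

Consider the functions $F_{\zeta,z}(\omega):=-\lambda_i(\omega-\zeta)\hat\varphi_z(\omega_i)$, with $z\in[0,1]$. As $\zeta$ varies, at most $n3^m$ hyperplanes determine the multipliers on the sample, so there are at most $(2n3^m+1)^m$ patterns. For each pattern, the vector $(F_{\zeta,z}(\omega^j))_j$ ranges over at most $n+1$ segments. By (3) and Massart's lemma,
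$$-\mathbb E\mu_i\le A_i+O\big(\lambda_i^*m\sqrt{\log n/n}\big),\qquad A_i:=\sup_{\zeta,z}|\mathbb EF_{\zeta,z}|.$$
Together these estimates give
$$\mathbb E[U]\le G(x)-\hat\eta+\sum_iA_i+\frac C{\sqrt n}\sum_i\lambda_i^*\big(R_i+m\sqrt{\log n}\big).\tag{5}$$

Since $(\lambda(s)-\lambda(s'))(s-s')\ge0$, the function $\lambda_i(s)$ is monotone in $s_i$. Conditioning on the other components and applying Theorem 1(i) gives $\sum_iA_i\le\mathcal E/2$. Finally, Theorem 1(ii) gives $G(x)-\hat\eta\le\theta(x)+\mathcal E/2$ and $G(\hat x)-\hat\eta\le\mathcal E/2$. ∎

## 4 Pooled integer newsvendor problem

### 4.1 Problem definition and analysis

A *pool* consists of $d\ge2$ locations. Location $i$ buys stock $x_i$ at unit cost $\frac12$ and then observes demand $\omega_i$. Whole units can be moved between locations free of charge. Additional units can be ordered at unit cost 1, in batches of size $B\in\{1,2\}$. The second-stage cost is
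$$\min\Big\{Bw:\ Bw\ge\sum_iy_i,\ \ y_i\ge\omega_i-x_i,\ \ y\in\mathbb Z^d,\ w\in\mathbb Z_+\Big\}=V_B(Y(x)),\tag{6}$$
where
$$Y(x):=\sum_i\lceil\omega_i-x_i\rceil,\qquad V_B(y):=B\lceil y/B\rceil^+.$$

To obtain the form (2), substitute $y_1=Bw-\sum_{i\ge2}y_i$ and split the free variables. Then $T=I$, and $W$ has columns $Be_1$ and $\pm(e_i-e_1)$, where the $e_i$ are unit vectors. For $B=1$ this matrix is TU, and $B=2$ changes one entry. In both cases $\Lambda=\{\lambda\mathbf 1:0\le\lambda\le1\}$.

The full model is the sum of $p$ pools, so $m=pd$. We measure stock and demand relative to mean demand. Thus the $\omega_i$ are independent $N(0,\sigma^2)$ variables, and $X=[-R,R]^m$ with $R\ge1$. The candidate is $\hat x:=\frac12\mathbf 1$. **Throughout Section 4, $\sigma^2\ge\log d$, and limits are taken as $d\to\infty$.**

*Remark 1.* The same recourse function occurs in the fleet allocation problem of [21, Section 5.4]. Take $N$ trucks, $d$ parallel arcs with reward $r$ and cost $c$, nonnegative demands, and additive investments $x_i$. The second-stage profit is $rN-(r+c)\big(N+\sum_i\lceil-\omega_i-x_i\rceil\big)^+$.

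For one pool, write
$$S:=\sum_i\omega_i,\qquad\tau:=\sigma\sqrt d,\qquad t=t(x):=\frac d2-\sum_ix_i.$$
Let $\phi$ be the density of $S\sim N(0,\tau^2)$. Adding $d$ independent uniform variables on $[-\frac12,\frac12]$ to $S$ gives a variable whose density we call $\bar\phi$. Adding only $d-2$ of them gives a variable $Z$.

Put $\epsilon_0:=6de^{-\pi^2\sigma^2}$. Since $d\le e^{\sigma^2}$, we have $\epsilon_0\tau=O(e^{-8\sigma^2})=O(\tau^{-2})$. Our first lemma is a lattice smoothing estimate in the style of [19].

**Lemma 1.** *Let $\{\omega\}$ be the vector of fractional parts of the demands in one pool. For every measurable $F\ge0$,*
$$\mathbb EF(\{\omega\},S)=(1+\vartheta)\int_{[0,1)^d}\ \sum_{s\in\mathbb Z+\sum_iu_i}F(u,s)\phi(s)\,du\quad\text{with }|\vartheta|\le\epsilon_0.$$
*In particular, for all $x$ and all integers $y$,*
$$|\mathbb P\{Y(x)=y\}-\bar\phi(y-t)|\le\epsilon_0\bar\phi(y-t).\tag{7}$$

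*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $\phi_\perp$ be the $N(0,\sigma^2I)$ density on that subspace. The density of $\omega$ is $\sqrt d\,\phi(S)\phi_\perp(\Pi\omega)$.

Fixing $(\{\omega\},S)$ restricts $\omega$ to a coset of $\mathbb Z^d\cap\mathbf 1^\perp$. This lattice has determinant $\sqrt d$ and dual $\Pi\mathbb Z^d$. By Poisson summation, the density summed over the coset equals
$$\phi(S)\sum_{v\in\Pi\mathbb Z^d}e^{-2\pi^2\sigma^2\|v\|^2}\cos(2\pi v\omega).$$
Each $v$ equals $\Pi a$ for an integer vector $a$ whose entries have 0 as a median. A mean and a median differ by at most one standard deviation, so $\|a\|^2\le2\|v\|^2$. The terms with $v\ne0$ therefore have total absolute value at most
$$\Big(\sum_{j\in\mathbb Z}e^{-\pi^2\sigma^2j^2}\Big)^d-1\le(1+3e^{-\pi^2\sigma^2})^d-1\le\epsilon_0.$$

For (7), use $Y(x)=S+t+\sum_i\hat\varphi_{x_i}(\omega_i)$. When $u$ is uniform, the $\hat\varphi_{x_i}(u_i)$ are independent and uniform on $[-\frac12,\frac12]$. ∎

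We also use the elementary quadrature bounds
$$\Big|K\sum_{j\in\mathbb Z}\psi(a+jK)-\int\psi\Big|\le K|\Delta|\psi,\qquad\Big|K\sum_{j\in\mathbb Z}\psi(a+jK)-\int\psi\Big|\le K^2|\Delta|\psi'.\tag{8}$$
They hold for rapidly decreasing, piecewise smooth $\psi$, the second provided that $\psi$ is continuous. Finally, define
$$H(a):=\mathbb E(S+a)^+,\qquad\Gamma:=\frac{d\,\phi(0)}{24}=\frac{\sqrt d}{24\sqrt{2\pi}\,\sigma}.$$

**Proposition 1.**

*(i) Let $B=1$. Uniformly in $x$, the expected cost of one pool is*
$$\frac d4+\frac12\mathbb E|t+Z|+O(e^{-8\sigma^2}).$$
*The candidate $\hat x$ solves the shifted LP-relaxation, $\theta(\hat x)=O(pe^{-8\sigma^2})$, and $G(\hat x)-\hat\eta=(1+o(1))p\Gamma$.*

*(ii) If $B=2$, then $\theta(\hat x)=O(p/\tau)$.*

*(iii) In both cases, $\mathbb E\theta_n(\hat x)\le\theta(\hat x)+O\big(Rm^{3/2}\sqrt{\log(2Rn)/n}\big)$.*

*Proof.* (i) The sum of two of the uniform variables has a triangular density, whose integer translates perform linear interpolation. Hence
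$$\sum_y\bar\phi(y-t)=1,\qquad\sum_yy^+\bar\phi(y-t)=\mathbb E(t+Z)^+,\qquad\sum_y|y-t|\bar\phi(y-t)=O(\tau).$$
Applying (7) to $y^+-t^+$ gives $\mathbb EY(x)^+=\mathbb E(t+Z)^++O(\epsilon_0\tau)$. Adding the first-stage cost $d/4-t/2$ proves the formula.

The shifted LP-relaxation of one pool has objective $d/4+\frac12\mathbb E|t+S|$. Both $\mathbb E|t+S|$ and $\mathbb E|t+Z|$ are minimized at $t=0=t(\hat x)$. Moreover,
$$H(a)=H(0)+a/2+\phi(0)a^2/2+O(a^4/\tau^3).$$
Substituting the sum of $d-2$ uniform variables for $a$ yields
$$\mathbb EZ^+-H(0)=\frac{(d-2)\phi(0)}{24}+O(d^2/\tau^3)=(1+o(1))\Gamma.$$

(ii) We have $V_2(y)=y^++1\{y>0,\ y\text{ odd}\}$. By (7) and (8), the extra term has expectation $\frac12\mathbb P\{t+Z>0\}+O(1/\tau)$. The density of $Z$ is $O(1/\tau)$, so Taylor's theorem gives $\mathbb EV_2(Y(x))=\mathbb E(t+\frac12+Z)^++O(1/\tau)$. The cost of a pool is therefore
$$\frac{d+1}4+\frac12\mathbb E|t+\tfrac12+Z|+O(1/\tau).$$
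The claim follows because $\mathbb E|\frac12+Z|-\mathbb E|Z|=O(1/\tau)$.

(iii) The difference between the second-stage costs at $\hat x$ and at $x\in X$ is $O(mR)$. On $n$ scenarios, these differences form at most $((2R+1)n+1)^m$ distinct vectors. Apply (3) and Massart's lemma. ∎

So the candidate is essentially optimal, and exactly solved samples of polynomial size reveal this.

*Remark 2.* For $B=1$, the procedure of Section 3 reports an expected gap of at most $(1+o(1))p\Gamma$, plus the sampling term in (5). Indeed, $\lambda_i(\omega-\zeta)$ depends on $\omega$ only through the sum $S$ of the pool containing $i$. Given $S$, the variable $\omega_i$ is normal with variance at least $\sigma^2/2$. The Fourier series of $\hat\varphi_z$ then gives $A_i=O(e^{-\pi^2\sigma^2})$.

### 4.2 Lower bound for efficient procedures

In this subsection $\sigma$, $p$ and $R$ are polynomially bounded in $d$.

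**Definition 2.** A sequence $\delta=\delta(d)$ is a *barrier* if the following hold for every polynomially bounded $n$ and every efficient procedure, applied to $\hat x$ and $n$ normal scenarios.

- **(a)** If the procedure is valid at level $1-\gamma$, then $\mathbb P\{U\ge\delta\}\ge1-\gamma-o(1)$.
- **(b)** If it is certifying, then $\mathbb E[U]\ge\delta$ for all large $d$.
- **(c)** If it is certifying and $n\ge d^2\sigma^4$, then $\mathbb P\{U\ge\delta\}\to1$, under both i.i.d. and Latin hypercube sampling.

Procedures read scenarios to polynomially many binary digits, rounded upward. We suppress this rounding, since it does not affect $Y(x)$ at the half-integer points used below.

The proof constructs a demand distribution that is indistinguishable from the normal one. Under it, at a hidden point $x^z$, the shortage $Y(x^z)$ tends to lie near a multiple of an integer $K$. The next lemma shows that this lowers the cost.

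#### The cost of a residue class

Let $\mathcal B$ be the function with period one that equals $a^2-a+\frac16$ for $a\in[0,1]$. Put $A:=\int y^+\bar\phi(y)\,dy$, and note that $A=O(\tau)$.

**Lemma 2.** *For integers $r$ and $2\le K\le\tau$,*
$$K\sum_{y\equiv r\ (\mathrm{mod}\ K)}V_1(y)\bar\phi(y)=A-\tfrac12K^2\bar\phi(0)\mathcal B(r/K)+O(K^3/\tau^2).$$
*For $r\in\{0,1\}$,*
$$2\sum_{y\equiv r\ (\mathrm{mod}\ 2)}V_2(y)\bar\phi(y)=A+r/2+O(1/\tau).$$

*Proof.* The second derivative of $\psi(y):=y^+\bar\phi(y)$ consists of a point mass $\bar\phi(0)$ at zero and the function $1\{y>0\}(2\bar\phi'+y\bar\phi'')$. Since $\bar\phi'(0)=0$, this function has total variation at most
$$\int\big(3|\bar\phi''|+|y\bar\phi'''|\big)=O(\tau^{-2}).$$
Here we used that $\bar\phi$ is the convolution of $\phi$ with a distribution whose first absolute moment is $O(\tau)$.

The Fourier transform of $\psi$ at $j/K\ne0$ is therefore
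$$-\frac{K^2\bar\phi(0)}{4\pi^2j^2}+O\Big(\frac{K^3}{|j|^3\tau^2}\Big).$$
Poisson summation and the identity $\sum_{j\ne0}\cos(2\pi ja)/j^2=2\pi^2\mathcal B(a)$ give the first formula. The second follows from the first, because (8) gives $2\sum_{y>0\text{ odd}}\bar\phi(y)=\frac12+O(1/\tau)$. ∎

#### Encoding linear equations in rounding errors

Let $\ell,k\ge1$ and $K\ge2$ be integers with $2kK^2\ell\le d$, where $d$ is polynomially bounded in $\ell$. In one pool, choose disjoint blocks $I_1,\dots,I_k$ of $2K^2\ell$ locations each.

For $z\in\{0,1\}^k$, define $x^z$ by modifying $\hat x$ as follows. On each block with $z_b=1$, set the first half of the coordinates to 0 and the second half to 1. Then $x^0=\hat x$, and $t(x^z)=0$ for all $z$.

Define $a(\omega)\in\mathbb Z_K^{k+1}$ by
$$a_0:=Y(\hat x),\qquad a_b:=Y(x^{e_b})-Y(\hat x)\pmod K.$$
For $b\ge1$, the entry $a_b$ depends only on the demands in $I_b$. With the notation $[\alpha,z]:=\alpha_0+\sum_bz_b\alpha_b$, we have
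$$Y(x^z)\equiv[a(\omega),z]\pmod K.\tag{9}$$

**Lemma 3.** *The following hold uniformly in $\alpha\in\mathbb Z_K^{k+1}$ and $z\in\{0,1\}^k$.*

*(i) $K^{k+1}\mathbb P\{a(\omega)=\alpha\}-1$ is negligible.*

*(ii) $\displaystyle\mathbb E[V_B(Y(x^z))\mid a(\omega)=\alpha]=K\sum_{y\equiv[\alpha,z]}V_B(y)\bar\phi(y)+O(\tau^{-2})$.*

*(iii) The conditional distribution of $\omega$ given $a(\omega)=\alpha$ can be sampled in polynomial time with negligible error.*

*Proof.* We may assume $\sigma\ge2$. Call an interval *balanced* if each of its halves has conditional probability at least $\frac14$ under $N(0,\sigma^2)$. An interval of length at most 2 that meets $[-\sigma,\sigma]$ is balanced, because the log-density has slope at most 1 in absolute value on it. So, for any partition of $\mathbb R$ into intervals of length at most 2, the interval containing $\omega_i$ is balanced with probability at least $\frac23$.

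Consider a Bernoulli variable with mean in $[\frac14,\frac34]$. At every nonzero frequency modulo $K$, its characteristic function has squared modulus at most $1-\frac34\sin^2(\pi/K)\le1-3/K^2$. Hence, if a sum $\Sigma$ of independent Bernoulli variables has $N$ such terms, Fourier inversion gives
$$|K\,\mathbb P\{\Sigma\equiv r\}-1|\le K(1-3/K^2)^{N/2}.\tag{10}$$

Now condition on $D:=(\lceil\omega_i-x_i^z\rceil)_i$. The demands remain independent, and each is confined to a unit interval. Changing $x_i^z$ by $\frac12$ produces a ceiling that jumps at the midpoint of that interval. Thus $a_1,\dots,a_k$ are conditionally independent, and each is, up to a sign and a constant, a sum of $2K^2\ell$ Bernoulli variables.

Let $\zeta_b(D)$ be the right-hand side of (10) for block $b$, with $N$ the number of its balanced intervals. The $\zeta_b$ are independent, and
$$\mathbb E\zeta_b^2\le K^2(1-2/K^2)^{2K^2\ell}\le K^2e^{-4\ell}.$$
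Consequently,
$$\big|K^k\,\mathbb P\{a_b=\alpha_b\text{ for all }b\ge1\mid D\}-1\big|\le\prod_b(1+\zeta_b)-1.$$
Expanding the product shows that the right-hand side has $L^2$ norm at most $(1+Ke^{-2\ell})^k-1$, which is at most $e^{-\ell}$ for large $\ell$.

Write $Y=Y(x^z)$, which is a function of $D$. By (9) and the Cauchy–Schwarz inequality, every function $\psi$ satisfies
$$\Big|K^{k+1}\mathbb E\big[\psi(Y)1\{a=\alpha\}\big]-K\,\mathbb E\big[\psi(Y)1\{Y\equiv[\alpha,z]\}\big]\Big|\le Ke^{-\ell}\|\psi(Y)\|_2.\tag{11}$$

If we condition on $(\lfloor D_i/2\rfloor)_i$ instead, the demands are confined to intervals of length 2, and $Y$ is a constant plus a sum of Bernoulli variables. Then (10) shows in the same way that $K\mathbb P\{Y\equiv r\}-1$ is negligible. Taking $\psi=1$ in (11) proves (i).

For (ii), take $\psi=V_B$ and use (i) and (7). The main term is $O(\tau)$ by Lemma 2, the bound $V_B\le V_1+1$, and (8). The error from (7) is thus $O(\epsilon_0\tau)$, and the remaining errors are negligible.

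For (iii), resample each block until $a_b=\alpha_b$, and draw the remaining demands. Accept if $a_0=\alpha_0$, and otherwise start again. By (i), each trial succeeds with probability at least $1/(2K)$. Stopping each loop after $K\ell$ trials introduces negligible error. ∎

**Lemma 4.** *In each of the two cases below, there is a random distribution $\rho$ on $\mathbb Z_K^{k+1}$ with the following properties. Polynomially many independent draws from one realization of $\rho$ are indistinguishable from uniform draws. Except with negligible probability, $\rho$ is good, meaning that $\alpha_0$ is uniform under $\rho$ and that some $z\in\{0,1\}^k$ has the stated property.*

*(i) Assume (LWE), with $K$ as in that assumption and $k=\lceil\ell\log_2K\rceil+\ell$. The property is $\mathbb E_\rho\mathcal B([\alpha,z]/K)\ge\frac16-\sqrt{k+1}/\ell$.*

*(ii) Assume (LPN$_\beta$), with $K=2$ and $k=\ell$. The property is $\mathbb P_\rho\{[\alpha,z]=1\}=\beta$.*

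*Proof.* (i) Choose independent uniform secrets $s_0,\dots,s_k\in\mathbb Z_K^\ell$. Let $\rho$ be the distribution of $(us_b+\xi_b)_{b=0}^k$, where $u$ is uniform and the $\xi_b$ are independent noise terms. Replacing the coordinates by uniform ones, one at a time, and applying (LWE) at each step proves indistinguishability. If $s_0\ne0$, then $\alpha_0$ is uniform.

The $2^k$ vectors $s_0+\sum_bz_bs_b$ are uniform and pairwise independent. By Chebyshev's inequality, one of them is zero except with probability at most $K^\ell2^{-k}\le2^{-\ell}$. For the corresponding $z$,
$$[\alpha,z]\equiv\xi_0+\sum_bz_b\xi_b.$$
The noise terms are centered and have second moment at most $K^2/\ell^2$. So the right-hand side has first absolute moment at most $K\sqrt{k+1}/\ell$. Now use $\mathcal B(a)\ge\frac16-|a|$.

(ii) Let $z$ be the secret, and take $\alpha=(uz+\xi,u)$. Then $[\alpha,z]=\xi$, and $\alpha_0$ is uniform unless $z=0$. ∎

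#### The barrier

**Theorem 3.** *Consider the pooled integer newsvendor problem with $\sigma^2\ge\log d$ and with $\sigma$, $p$, $R$ polynomially bounded in $d$.*

*(i) Let $B=1$ and assume (LWE). For every fixed $\varepsilon\in(0,\frac12)$, the sequence $\delta=p\,d^{1/2-\varepsilon}/\sigma$ is a barrier.*

*(ii) Let $B=2$ and $p=1$, and assume (LPN$_\beta$). Every constant $\delta$ with $0<\delta<(1-2\beta)/4$ is a barrier.*

*Proof.* **Parameters.** In case (i), take $\ell:=\lfloor d^{\varepsilon/4}\rfloor$ and a prime $K$ between $\frac12\sqrt{d/\ell^3}$ and $\sqrt{d/\ell^3}$. Take $k=O(\ell\log\ell)$ as in Lemma 4. For large $d$ we have $K\ge\ell^2$ and $2kK^2\ell\le d$. In case (ii), take $K:=2$ and $k=\ell:=\lfloor\sqrt{d/8}\rfloor$.

In both cases $d$ is polynomially bounded in $\ell$. A distinguisher that succeeds for infinitely many $d$ gives one for infinitely many $\ell$, by selecting one such $d$ for each $\ell$.

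**The planted distribution.** Take $\rho$ from Lemma 4. Define the demand distribution $P_\rho$ by drawing, independently for each pool, first $\alpha\sim\rho$ and then normal demands conditioned on $a(\omega)=\alpha$.

By Lemma 3(iii), the second step is efficient. By Lemma 3(i), it maps uniform $\alpha$ to normal demands with negligible error. Hence samples of polynomial size from $P_\rho$ are indistinguishable from normal samples.

Fix a good $\rho$ with its vector $z$, and use $x^z$ in every pool. Put
$$\Theta:=\mathbb E_{P_\rho}[g(\hat x,\omega)-g(x^z,\omega)].$$
The first-stage costs cancel. We evaluate the second-stage costs by Lemmas 2 and 3(ii), recalling that $\hat x=x^0$ and that $\alpha_0$ is uniform.

In case (i), the average of $\mathcal B(r/K)$ over all residues $r$ is $1/(6K^2)$. Also $\bar\phi(0)=(1-o(1))\phi(0)$ and $K/\tau\to0$. Therefore
$$\Theta=(1-o(1))\frac{pK^2}{12\sqrt{2\pi}\,\sigma\sqrt d}.$$
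Since $K^2\ge d^{1-3\varepsilon/4}/4$, it follows that $\Theta/\delta\to\infty$. In case (ii), $\Theta=\frac14-\frac\beta2+o(1)$. So in both cases there is a constant $c_0>0$ such that
$$\Theta\ge(1+2c_0)\delta$$
for all large $d$ and all good $\rho$.

**Property (a).** Under $P_\rho$, the optimality gap of $\hat x$ is at least $\Theta$. A valid procedure thus returns $U\ge\delta$ on a planted sample with probability at least $1-\gamma-o(1)$. By indistinguishability, the same holds on a normal sample.

**Property (b).** We have $|g(\hat x,\omega)-g(x^z,\omega)|\le2m$. A certifying procedure therefore satisfies
$$\min\{U,2m\}\ge G_n(\hat x)-G_n(x^z).$$
For good $\rho$, the left-hand side has expectation at least $\Theta$. The test that accepts with probability $\min\{U,2m\}/(2m)$ shows that this expectation changes negligibly when planted samples are replaced by normal ones. Hence $\mathbb E[U]\ge\delta$ for large $d$.

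**Property (c).** For good $\rho$, the difference $G_n(\hat x)-G_n(x^z)$ has mean $\Theta$ and standard deviation at most $2m/\sqrt n=o(\delta)$. It exceeds $(1+c_0)\delta$ with probability tending to one. Indistinguishability gives the claim for i.i.d. sampling.

For Latin hypercube sampling, let $F$ be the $N(0,\sigma^2)$ distribution function. Transform a given sample by
$$\tilde\omega_i^j:=F^{-1}\big((r_i^j-v_i^j)/n\big),$$
where $r_i^j$ is the rank of $\omega_i^j$ among $\omega_i^1,\dots,\omega_i^n$, with ties broken at random, and the $v_i^j$ are independent and uniform on $(0,1)$. This turns an i.i.d. normal sample into a Latin hypercube sample. Put
$$\mathcal D:=\frac1n\sum_{i,j}\big|\lceil2\omega_i^j\rceil-\lceil2\tilde\omega_i^j\rceil\big|.$$
At half-integer points, the two sample objectives differ by at most $2\mathcal D$. Thus the efficiently computable statistic $U(\tilde\omega)+4\mathcal D$ is at least $G_n(\hat x)-G_n(x^z)$. It exceeds $(1+c_0)\delta$ with probability tending to one on planted samples, and hence on normal samples.

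It remains to bound $\mathcal D$ on normal samples. The two samples have the same order in each coordinate. So, in terms of their empirical distribution functions,
$$\mathcal D=\sum_i\sum_{s\in\frac12\mathbb Z}|F_{n,i}(s)-\tilde F_{n,i}(s)|.$$
Both empirical values have mean $F(s)$ and variance at most $F(s)(1-F(s))/n$. Therefore $\mathbb E\mathcal D=O(m\sigma/\sqrt n)=O(p/\sigma)=o(\delta)$, and Markov's inequality completes the proof. ∎

By Remark 2, part (i) is sharp up to the factor $d^\varepsilon$ for every $p$. It also nearly matches the general guarantee of Theorem 2.

**Corollary 1.** *Assume (LWE), fix $\varepsilon\in(0,\frac12)$, and take $B=1$ and $p=d^{\lceil1/\varepsilon\rceil}$ in Theorem 3. Then $m^{-\varepsilon}\mathcal E$ is a barrier, although $\theta(\hat x)=O(me^{-8\sigma^2})$.*

*Proof.* Here $\lambda_i^*=1$ and $|\Delta|f_i=\sqrt{2/\pi}/\sigma$, so $\mathcal E\le m/\sigma$. Moreover, $pd^{1/2-\varepsilon}\ge m/d\ge m^{1-\varepsilon}$. ∎

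### 4.3 Lower bound for branch-and-cut

We now drop the hardness assumptions and the upper bounds on the parameters. Let $p=B=1$. By (6), the sampled problem is
$$\min\Big\{\frac12\sum_ix_i+\frac1n\sum_jw^j:\ w^j\ge\sum_iy_i^j,\ \ y_i^j\ge\omega_i^j-x_i,\ \ x\in X,\ y\in\mathbb Z^{dn},\ w\in\mathbb Z_+^n\Big\}.\tag{12}$$
Write $y_i^j(x):=\lceil\omega_i^j-x_i\rceil$.

**Definition 3.** A *$\kappa$-scenario certificate* consists of finitely many *leaves* $(X',\mathcal C)$, where $X'\subset X$ is a product of intervals and $\mathcal C$ is a convex set in $(x,y)$-space. Every $x\in X$ must be *covered* by some leaf, meaning that $x\in X'$ and $(x,y(x))\in\mathcal C$.

A *cut* for a leaf is a linear inequality that contains at most $\kappa$ of the variables $w^j$ and holds at all feasible points of (12) with $x\in X'$ and $y=y(x)$. The bound of the leaf is the infimum of the objective over all real $(x,y,w)$ that have $(x,y)\in\mathcal C$ and satisfy every cut. The bound $L$ of the certificate is the smallest bound of a leaf.

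This definition permits branching on arbitrary hyperplanes in $(x,y)$, including the shortages $\sum_iy_i^j$, and arbitrary valid inequalities in these variables. It includes the box bounds of [1] and dual decomposition [7], also with bundles of $\kappa$ scenarios. It does not include branching on $w$ or general cuts that are dense in $w$.

Define the 2-Lipschitz function
$$w_\kappa(y):=y^++\sqrt\kappa\,e^{-|y|/\sqrt\kappa}.$$
The next lemma uses a vertex rounding argument in the spirit of [4].

**Lemma 5.** *Let $\nu_1,\dots,\nu_d$ be distributions on $[0,1]$, and put $\bar Y^j:=\sum_i\int y_i^j\,d\nu_i$. For every set $J$ of at most $\kappa$ scenarios, there is a random vector $x$ with marginals $\nu_i$ such that*
$$\mathbb E\Big(\sum_iy_i^j(x)\Big)^+\le w_\kappa(\bar Y^j)\quad\text{for all }j\in J.$$

*Proof.* For each $i$, partition $[0,1]$ into finitely many cells on which all $y_i^j$ are constant, and discard the cells of $\nu_i$-measure zero. Consider all choices of one probability vector on the cells for each $i$, subject to the mean of $\sum_iy_i^j$ being $\bar Y^j$ for $j\in J$. They form a polytope described by nonnegativity and at most $d+\kappa$ equations. At a vertex, all but at most $\kappa$ of the $d$ probability vectors are therefore unit vectors.

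The cell probabilities of the $\nu_i$ are a convex combination of vertices. Draw a vertex according to this combination, then draw the $d$ cells independently according to that vertex, and finally draw $x_i$ from $\nu_i$ conditioned on its cell. The marginals are correct.

Given the vertex, $\xi:=\sum_iy_i^j(x)-\bar Y^j$ is a sum of at most $\kappa$ independent centered variables, each with range at most 1. Hoeffding's lemma gives $\mathbb Ee^{\pm\xi/\sqrt\kappa}\le e^{1/8}$. For one of the two signs,
$$\mathbb E(\bar Y^j+\xi)^+-(\bar Y^j)^+=\mathbb E(\pm\xi-|\bar Y^j|)^+.$$
Now apply $a^+\le\sqrt\kappa\,e^{a/\sqrt\kappa-1}$. ∎

**Theorem 4.** *Let $p=B=1$, $\sigma^2\ge\log d$, $1\le\kappa\le d$, and $n/(d\sigma^2)\to\infty$. With probability tending to one over the i.i.d. sample, every $\kappa$-scenario certificate, with any number $N$ of leaves, satisfies*
$$G_n(\hat x)-L\ge\Big(1-\frac{72\kappa+6\log N}d-o(1)\Big)\Gamma.$$

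*Proof.* **A large leaf.** If $x$ is uniform on $[0,1]^d$, then $t(x)$ has a symmetric unimodal density on $[-d/2,d/2]$. Hence the set $\{x\in[0,1]^d:|t(x)|\le1\}$ has volume at least $1/d$. Some leaf covers a part of it of volume at least $1/(dN)$.

Let $\nu$ be the uniform distribution on that part, with marginals $\nu_i$. The relative entropies of the $\nu_i$ with respect to the uniform distribution on $[0,1]$ sum to at most $\log(dN)$. Define
$$\psi_i(s):=\int\hat\varphi_z(s)\,\nu_i(dz).$$
Each $\psi_i$ has period one and mean zero. As a function of $z$, the integrand has mean zero and range 1, so Pinsker's inequality gives
$$\sum_i\|\psi_i\|_\infty^2\le\tfrac12\log(dN).\tag{13}$$

**A point satisfying all cuts.** Let $(\bar x,\bar y)$ be the mean of $(x,y(x))$ under $\nu$. It lies in $\mathcal C$ by convexity, and it depends only on the marginals. With $\bar t:=t(\bar x)\in[-1,1]$, we have
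$$\bar Y^j=S^j+\bar t+\sum_i\psi_i(\omega_i^j),$$
where $S^j$ is the total demand in scenario $j$. Set $\bar w^j:=w_\kappa(\bar Y^j)$.

Write any cut in $\ge$ form. Its coefficients on $w$ are nonnegative, because each $w^j$ can be increased freely. Apply Lemma 5 to the scenarios whose $w^j$ occur in the cut. The resulting $x$ lies in $X'$ almost surely, since $X'$ is a product. Averaging the cut over the corresponding feasible points shows that $(\bar x,\bar y,\bar w)$ satisfies it. Therefore
$$L\le\frac d4-\frac{\bar t}2+\frac1n\sum_jw_\kappa\Big(S^j+\bar t+\sum_i\psi_i(\omega_i^j)\Big).\tag{14}$$

**The expected value.** For the moment, regard $\bar t$ and the $\psi_i$ as fixed, and put $a(u):=\bar t+\sum_i\psi_i(u_i)$. By the second bound in (8), the sum over any coset of $\mathbb Z$ satisfies
$$\sum_s(s+a)^+\phi(s)=H(a)+O(1/\tau+|a|/\tau^2).$$
The exponential term of $w_\kappa$ contributes at most $\phi(0)\sqrt\kappa(1+2\sqrt\kappa)\le3\kappa\phi(0)$. Also,
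$$H(a)\le H(0)+a/2+\phi(0)a^2/2.$$
For uniform $u$, the variable $a(u)$ has mean $\bar t$. Its second moment is at most $1+\min\{d,\frac12\log(dN)\}$, by (13) and $|\psi_i|\le\frac12$. Since $\hat\eta=d/4+H(0)$, Lemma 1 shows that the right-hand side of (14), with the average replaced by an expectation, is at most
$$\hat\eta+\phi(0)\big(3\kappa+\tfrac14\log(dN)+O(1)\big).\tag{15}$$

**Uniformity in the sample.** The leaf depends on the sample, so we need a deviation bound that holds for all $\bar t\in[-1,1]$ and all marginals. Apply (3) and the contraction lemma to the functions $w_\kappa(S+\bar t+\sum_i\psi_i(\omega_i))-w_\kappa(S)$. This class contains the zero function, so its largest deviation is nonnegative. The expectation of that deviation is at most
$$\frac4{\sqrt n}+4\sum_i\mathbb E\sup_z\frac1n\sum_j\epsilon_j\hat\varphi_z(\omega_i^j).$$
For $z\in[0,1)$, we have $\hat\varphi_z(s)=1\{\{s\}>z\}+z-\{s\}-\frac12$. After sorting the fractional parts, Doob's maximal inequality bounds each of the $d$ expectations by $O(n^{-1/2})$.

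The single function $w_\kappa(S)-Y(\hat x)^+$ is bounded by $2d$, so its expected absolute deviation is $O(d/\sqrt n)$. By assumption, $d/\sqrt n=o(\Gamma)$. Markov's inequality shows that both deviations are $o(\Gamma)$ with probability tending to one.

On this event, (14) and (15) give
$$G_n(\hat x)-L\ge G(\hat x)-\hat\eta-\phi(0)\big(3\kappa+\tfrac14\log(dN)+O(1)\big)-o(\Gamma).$$
The result follows from Proposition 1(i) and $\phi(0)=24\Gamma/d$. ∎

For $\kappa\le d/288$, reducing the reported gap to $\Gamma/2$ thus requires at least $e^{(1/24-o(1))d}$ leaves. By Proposition 1, $\theta_n(\hat x)=o(\Gamma)$ in probability once $n$ exceeds a fixed polynomial in $d$, $\sigma$ and $R$. From that sample size on, the same lower bound applies to solving (12) to optimality by such certificates.

## 5 Summary and conclusions

The pooled integer newsvendor problem is essentially a convex problem in one variable per pool, and the shifted LP-relaxation solves it almost exactly. Its sampled versions lose this structure, because the rounding errors in the scenarios can encode noisy linear equations.

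Under (LWE), and for polynomially bounded parameters, efficient certifying or valid procedures cannot improve on the error $p\Gamma$ of the shifted LP-relaxation by a factor $d^\varepsilon$. With many pools, they cannot improve on the total variation bound by a factor $m^\varepsilon$. Linear programming and sorting attain both levels up to sampling error. Under (LPN$_\beta$), a single non-unimodular entry removes the decay in $\sigma$ altogether. For the branch-and-cut methods of Definition 3, the TU problem requires exponentially many leaves on large samples, with no hardness assumption.

These results are asymptotic, so they do not explain the running time of any particular instance in [21]. They also leave room for arguments that use the density itself, such as Proposition 1. In the models above, such arguments establish a solution quality that, under the stated assumptions, efficient sampling procedures cannot confirm.
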